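\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}
\DeclareMathOperator{\spr}{sp}

\title{Exact Fairness Conditions for Consensus\\ in Opinion Transition Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an opinion transition system, the $n$ agents of a directed influence graph revise their opinions one edge at a time. Aranda, Betancourt, D\'iaz and Valencia proved that \emph{$m$-bounded fairness} guarantees consensus when $m\ge n-1$, the graph is strongly connected, and influences lie in a closed subinterval of $(0,1)$. They left the case $m=n-2$ open. We determine the exact threshold on $m$ for every directed graph. We assume only \emph{regular} influence: it may depend on the state, but it stays away from $0$ and $1$ between agents whose opinions stay apart. Then $m$-bounded fairness guarantees consensus if and only if there are no two disjoint in-balls of radius $m$, each contained in a strongly-connected component. For strongly-connected graphs the threshold is at most $\lfloor n/2\rfloor$, and this value is attained for every $n$. For static influence we prove two further characterizations, both of which allow \emph{puppets} (influence $1$). We identify the graphs on which $m$-bounded fairness guarantees consensus for some $m$. We also decide, by a series test, whether a prescribed sequence of finite words forces consensus regardless of the actions inserted between them.

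\medskip\noindent\textbf{Keywords:} social networks, fairness, DeGroot, consensus, asynchrony, scrambling index.
\end{abstract}

\section{Introduction}

Members of a social network read one another's views at irregular times, and each reading may shift the reader's own view. Whether the community ends in agreement or stays polarized depends on who listens to whom, and also on the order in which the listening happens.

In the DeGroot model \cite{degroot}, all agents average their opinions at once, so order plays no role. Aranda, Betancourt, D\'iaz and Valencia \cite{aranda} introduced an asynchronous version, the \emph{opinion transition system (OTS)}. Its actions are the edges of an influence graph, and performing $(i,j)$ moves the opinion of $j$ towards that of $i$. They showed that performing every action infinitely often does not ensure consensus. They therefore proposed \emph{$m$-bounded fairness}: infinitely often, the run goes through $m$ consecutive windows of a fixed length, each containing every action.

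Their main theorem states that this notion guarantees consensus among $n$ agents if $m\ge n-1$, the graph is strongly connected, and all influences remain in a fixed closed subinterval of $(0,1)$. They gave a counter-example with $n=4$ and $m=1$, and left $m=n-2$ open. The recent framework of Paz et al.\ \cite{paz} recovers the theorem for static influence with the same bound $m\ge n-1$.

In this paper we replace the bound on $m$ and the connectivity hypothesis by one necessary and sufficient condition. We associate with each directed graph $G$ a number $\mu(G)$, possibly infinite, defined by its distances alone. For \emph{regular} influence, a class that strictly contains the bounded influences of \cite{aranda}, we prove (Th.~\ref{th:main}):
\begin{center}
\emph{$m$-bounded fairness guarantees consensus on $G$ if and only if $m\ge\mu(G)$.}
\end{center}
If $G$ is strongly connected, then $\mu(G)\le\lfloor n/2\rfloor$, so the open case has a positive answer for all $n\ge3$. The threshold can be much smaller: if all edges are bidirectional, it is half the diameter, rounded up. Below the threshold of a strongly-connected graph, consensus can be prevented from \emph{every} non-consensual initial state. Strong connectivity itself is not needed. For instance, $m=1$ suffices on every acyclic graph with a single source.

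We then allow influence equal to $1$, in which case the listener is a \emph{puppet} of the speaker. For static influence, we characterize the graphs on which $m$-bounded fairness guarantees consensus for some $m$ (Th.~\ref{th:puppets}). On these graphs $m=3n$ always suffices, and $m=n-1$ suffices if the puppet edges form no cycle.

Finally, we remove the bound on the length of the windows. Suppose that a scheduler fixes a sequence of finite words, and an opponent may insert any actions between them. For static influence, we show that consensus is guaranteed exactly when the graph has one source component and, for each component, an explicit series diverges (Th.~\ref{th:plans}).

\paragraph{Organization.} Section~\ref{sec:model} recalls the model. Section~\ref{sec:threshold} defines the threshold, constructs the counter-examples below it, and states the consensus theorem. Section~\ref{sec:puppets} treats puppets, and Section~\ref{sec:plans} treats unbounded windows. Section~\ref{sec:related} discusses related work. Proofs not given in the text are in the appendix.

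\section{The Model}\label{sec:model}

The notions in this section come from \cite{aranda}, except for Def.~\ref{def:regular}.

\subsection{Opinion Transition Systems}

\begin{definition}[Influence Graph]
An \emph{influence graph} $G=(A,E,I)$ consists of agents $A=\{1,\dots,n\}$ with $n\ge2$, a non-empty set $E$ of directed edges without loops, and an influence $I$. A \emph{state} is a vector $B\in[0,1]^A$. The influence assigns a number $I^B_{ij}\in[0,1]$ to each edge $(i,j)$ and state $B$. It is \emph{static} if this number is positive and independent of $B$, and we then write $I_{ij}$.
\end{definition}

We call $i$ the \emph{tail} and $j$ the \emph{head} of $(i,j)$. A \emph{g-path} is a simple directed path, possibly empty, and $d(i,j)$ is the length of a shortest g-path from $i$ to $j$. A \emph{component} is a strongly-connected component. An agent is \emph{upstream} of a component $C$ if it lies outside $C$ and has a g-path into $C$. A component with no upstream agent is a \emph{source}. The graph is \emph{rooted} if it has exactly one source.

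\begin{definition}[OTS]
An OTS consists of an influence graph and an initial state $B^0$. Performing the action $(i,j)\in E$ in a state $B$ yields the state $B'$ with
\[
B'[j]=B[j]+I^B_{ij}\,(B[i]-B[j]),\qquad B'[z]=B[z]\quad\text{for }z\neq j .
\]
\end{definition}

\subsection{Runs, Fairness and Consensus}

Each infinite word $w\in E^\omega$ determines a \emph{run} $B^0,B^1,\dots$, and we identify the two when $B^0$ is fixed. The run \emph{converges to consensus} if all opinions tend to a common limit. Along a run, $\max B^t$ never increases and $\min B^t$ never decreases. Convergence to consensus therefore means that the \emph{spread} $\spr(B^t)=\max B^t-\min B^t$ tends to $0$. We write $\spr_C$ for the spread over a set $C$ of agents. A state of spread $0$ is \emph{consensual}.

\begin{definition}[Fairness]
A word is \emph{complete} if it contains every edge. A \emph{complete $(m,k)$ multi-window} is a concatenation of $m$ complete words of length $k$, called its windows. An infinite word is \emph{$(m,k)$-fair} if complete $(m,k)$ multi-windows occur in it at infinitely many positions, and \emph{$m$-bounded fair} if it is $(m,k)$-fair for some $k$. It is \emph{bounded fair} if, for some $k$, any $k$ consecutive letters form a complete word.
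\end{definition}

Throughout, $m\ge1$. A fairness notion \emph{guarantees consensus on $G$} if every fair run, from every initial state, converges to consensus.

The influence is \emph{bounded} if all its values lie in an interval $[I_L,I_U]\subset(0,1)$. Our main theorem needs less.

\begin{definition}[Regular Influence]\label{def:regular}
The influence is \emph{regular} if for every $\epsilon>0$ there is $\delta>0$ such that $\delta\le I^B_{ij}\le1-\delta$ whenever $|B[i]-B[j]|\ge\epsilon$.
\end{definition}

\begin{example}
Bounded influence is regular. By compactness, so is every continuous influence with $0<I^B_{ij}<1$ whenever $B[i]\neq B[j]$.

The confirmation bias $I^B_{ij}=1-|B[i]-B[j]|$ is not bounded, and it is rescaled in \cite{aranda} for that reason. If the initial spread $D$ lies in $(0,1)$, its runs are those of the regular influence $\max\{I^B_{ij},1-D\}$. Our main theorem then applies without rescaling.
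\end{example}

\section{The Fairness Threshold}\label{sec:threshold}

In this section we identify the obstruction to consensus under $m$-bounded fairness: two groups of agents, each able to shelter one of its members for $m$ windows and to recover afterwards.

\subsection{Internal Balls}

\begin{definition}[Threshold]
The \emph{ball} of radius $m$ around $p$ is $N_m(p)=\{z\in A: d(z,p)\le m\}$. It is \emph{internal} if it is contained in the component of $p$. The \emph{threshold} $\mu(G)$ is the least $m\ge1$ such that any two internal balls of radius $m$ intersect. If there is no such $m$, then $\mu(G)=\infty$.
\end{definition}

Reducing the radius of two disjoint internal balls leaves them disjoint and internal. Hence disjoint internal balls of radius $m$ exist exactly when $m<\mu(G)$. The threshold can be computed in polynomial time by breadth-first search.

\begin{proposition}\label{prop:values}
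\leavevmode
\begin{enumerate}
\item $\mu(G)$ is finite iff $G$ is rooted. In that case $\mu(G)\le n-1$, and this bound is attained for every $n$.
\item If $G$ is strongly connected, then
\[
\mu(G)=\max_{p,q\in A}\ \min_{z\in A}\ \max\{d(z,p),d(z,q)\}\le\lfloor n/2\rfloor,
\]
with equality for the directed cycle. If moreover every edge is bidirectional, then $\mu(G)=\lceil \operatorname{diam}(G)/2\rceil$.
\item If $G$ is rooted and acyclic, then $\mu(G)=1$.
\end{enumerate}
\end{proposition}

The quantity in item 2 is the \emph{scrambling index} \cite{akelbek} of $G$ with a loop added at each agent.

\subsection{Copying Opinions}

Between two multi-windows, a run may perform any actions. We now describe what it can achieve with them. The \emph{copy from $i$ to $j$} is the map on states that replaces $B[j]$ by $B[i]$ and changes nothing else. Two agents are \emph{linked} if they lie in the same component and are joined by an edge in at least one direction.

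Within a component, opinions can be copied against the direction of an edge. This is known in the theory of transformation semigroups, where it is due to Yang and Yang (see \cite[Section 2.3]{egm}). The appendix includes a proof.

\begin{lemma}[Reversal]\label{lem:reverse}
If $i$ and $j$ are linked, the copy from $i$ to $j$ is a composition of copies along edges of their component, each from tail to head.
\end{lemma}

\begin{lemma}[Moving two opinions]\label{lem:move}
Let $p\neq q$ and $p'\neq q'$ be agents of one component. Some sequence of copies between linked agents of that component brings the opinions of $p$ and $q$ to $p'$ and $q'$, in one of the two possible orders.
\end{lemma}

\begin{lemma}[Approximation]\label{lem:approx}
Let the influence be static or regular, and let $Y$ be obtained from $B$ by finitely many copies between linked agents. For every $\epsilon>0$, some finite word leads from $B$ to a state within $\epsilon$ of $Y$ in every coordinate.
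\end{lemma}

These lemmas allow us to extend the three- and four-agent counter-examples of \cite{aranda} to every graph and every $m$ below its threshold.

\begin{proposition}\label{prop:counter}
Let $G$ have regular influence and let $m<\mu(G)$. From some initial state, there is an $(m,|E|)$-fair run that does not converge to consensus. If $G$ is strongly connected, then for every non-consensual $B^0$ and every $\epsilon>0$ there is such a run with $\spr(B^t)\ge\spr(B^0)-\epsilon$ for all $t$.
\end{proposition}

The next construction proves the proposition.

\begin{construction}[Counter-Example below the Threshold]\label{cons:counter}
Take disjoint internal balls $N_m(p)$ and $N_m(q)$. For $1\le s\le m$, let $h_s$ list every edge once, beginning with all the edges whose head is in $N_{s-1}(p)\cup N_{s-1}(q)$. Then $h=h_mh_{m-1}\cdots h_1$ is a complete $(m,|E|)$ multi-window.

Fix $0<b<a<1$. Call a state \emph{$s$-separated} if all opinions in $N_s(p)$ are greater than $a$ and all opinions in $N_s(q)$ are smaller than $b$. Start from a $0$-separated state.

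\emph{Process:} (1) Perform a finite word that leads to an $m$-separated state. (2) Perform $h$. Repeat both steps forever.

Step 1 is possible from any $0$-separated state. Every agent of $N_m(p)$ has a g-path to $p$ inside $N_m(p)$. Since the ball is internal, consecutive agents on that g-path are linked. Copies between linked agents can therefore give the opinion of $p$ to the whole ball, without changing any opinion outside it. The same holds for $q$. The resulting state is $m$-separated, and so is every state close enough to it, so Lem.~\ref{lem:approx} provides the word.

Step 2 restores $0$-separation, because $h_s$ takes $s$-separated states to $(s-1)$-separated states. Indeed, each edge in the first part of $h_s$ has both ends in $N_s(p)$ or both ends in $N_s(q)$, and so preserves $s$-separation. The remaining edges update no agent of $N_{s-1}(p)\cup N_{s-1}(q)$.

The run contains $h$ infinitely often, so it is $(m,|E|)$-fair. Its spread is non-increasing and exceeds $a-b$ infinitely often, hence always.

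If $G$ is strongly connected and $B^0$ is not consensual, choose $\min B^0<b<a<\max B^0$ with $a-b\ge\spr(B^0)-\epsilon$. By Lems.~\ref{lem:move} and~\ref{lem:approx}, a finite word leads from $B^0$ to a $0$-separated state, possibly after exchanging the names $p$ and $q$. Start the process there. \qed
\end{construction}

\subsection{Consensus Theorem}

Disjoint internal balls turn out to be the only obstruction.

\begin{theorem}[Exact threshold for consensus]\label{th:main}
Let $G$ be an influence graph with regular influence. Then $m$-bounded fairness guarantees consensus on $G$ if and only if $m\ge\mu(G)$.
\end{theorem}

Necessity is Prop.~\ref{prop:counter}. Sufficiency is proved in Appendix~\ref{app:main}, along the following lines. Late in a run, an agent can leave a multi-window with an almost maximal opinion only if its whole ball of radius $m$ entered with almost maximal opinions. The same is true for the minimum. If we choose the two agents as far upstream as possible, both balls are internal. They then share an agent, whose opinion is close to both extremes.

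\begin{corollary}
Among strongly-connected graphs with $n$ agents and regular influence, $\lfloor n/2\rfloor$ is the least $m$ for which $m$-bounded fairness always guarantees consensus. Among rooted graphs with $n$ agents and regular influence, the least such $m$ is $n-1$.
\end{corollary}

This follows from Th.~\ref{th:main} and Prop.~\ref{prop:values}.

\begin{remark}
For $n\ge3$ we have $\lfloor n/2\rfloor\le n-2$, which settles the case left open in \cite{aranda}. The counter-example given there is the bidirectional path on four agents, whose threshold is $2$. Since we only change the value of $m$, the fairness criteria established in \cite{aranda} still hold: the notion is machine closed, is a constructive liveness property, and includes random runs almost surely.
\end{remark}

\section{Puppets}\label{sec:puppets}

In this section the influence is static and may equal $1$. An edge with $I_{ij}=1$ is a \emph{puppet edge}. Such edges can prevent consensus, because an agent may overwrite a neighbor's opinion just before listening to that neighbor. We now determine when this happens.

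An agent is \emph{free} if it is not the head of a puppet edge. A puppet edge is \emph{cyclic} if it lies on a cycle of puppet edges. Let $Z$ be the set of agents on such cycles.

\begin{definition}[Echo Chamber]
An \emph{echo chamber} is a non-empty set $Q$ of free agents with the following property: the tail of every edge with head in $Q$ can be reached from $Q$ by a possibly empty g-path of puppet edges. It is \emph{direct} if these g-paths can be chosen without cyclic edges. The graph is \emph{cohesive} if
\begin{enumerate}
\item[(i)] any two echo chambers intersect, and
\item[(ii)] either $Z=\emptyset$, or $|Z|=2$ and there is no direct echo chamber.
\end{enumerate}
\end{definition}

\begin{example}
Without puppet edges, the echo chambers are the non-empty sets that no edge enters, so cohesive means rooted.

Consider the bidirectional path on agents $1,2,3$. If $(1,2)$ is the only puppet edge, the echo chambers are $\{1\}$ and $\{1,3\}$, and the graph is cohesive. If $(3,2)$ is a puppet edge too, then $\{1\}$ and $\{3\}$ are disjoint echo chambers.
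\end{example}

\begin{theorem}[Consensus with puppets]\label{th:puppets}
Let $G$ have static influence. Suppose that $m\ge3n$, or that $m\ge n-1$ and $Z=\emptyset$. The following are equivalent:
\begin{enumerate}
\item[(a)] $G$ is cohesive;
\item[(b)] $m$-bounded fairness guarantees consensus on $G$;
\item[(c)] bounded fairness guarantees consensus on $G$.
\end{enumerate}
\end{theorem}

For static influence, cohesion is thus the exact replacement for strong connectivity and puppet freedom. If it fails, no value of $m$ helps, since a bounded-fair word is $m$-bounded fair for every $m$. The proof, given in Appendix~\ref{app:proofs}, shows that in a cohesive graph the opinion of each agent after a multi-window depends on a whole echo chamber, or else already shares an influence with the agent it is compared to.

\section{Unbounded Windows}\label{sec:plans}

Constructive liveness is defined by a game in which a scheduler and an opponent take turns appending finite words \cite{volzer,aranda}. To obtain $m$-bounded fairness, the scheduler plays multi-windows of a fixed length. We now let it play arbitrary words, chosen in advance.

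\begin{definition}[Plan]
A \emph{plan} is a sequence $(u_r)_{r\ge1}$ of non-empty finite words. A run \emph{follows} the plan if its word has the form $v_{r}u_{r}v_{r+1}u_{r+1}\cdots$ for some $r\ge1$ and some finite words $v_r,v_{r+1},\dots$
\end{definition}

Under static influence, a finite word $u$ acts on states as $B\mapsto M_uB$ for a row-stochastic matrix $M_u$. For a component $C$, define
\[
\gamma_C(u)=
\begin{cases}
\displaystyle\min_{p,q\in C}\ \sum_{z\in A}\min\{M_u[p,z],M_u[q,z]\} & \text{if $C$ is a source},\\[3ex]
\displaystyle\min_{p\in C}\ \sum_{z\notin C}M_u[p,z] & \text{otherwise}.
\end{cases}
\]
The first expression is the classical ergodicity coefficient \cite{hajnal}. The second is the least weight that an agent of $C$ gives to outside opinions.

\begin{theorem}[Consensus under a plan]\label{th:plans}
Let $G$ have static influence, with puppets allowed. All runs that follow the plan $(u_r)$, from all initial states, converge to consensus if and only if $G$ is rooted and
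\[
\sum_{r}\gamma_C(u_r)=\infty\qquad\text{for every component }C.
\]
\end{theorem}

Sufficiency is a standard contraction argument. Necessity is the substantial part. The coefficient of a source describes the worst possible state, whereas the opponent can only prepare some states. We show that, from any state, it can come arbitrarily close to one of the worst (Lem.~\ref{lem:worst}).

The theorem also tells us how fast the windows may grow.

\begin{corollary}[Growing windows]\label{cor:growth}
Let $G$ be rooted, with possibly state-dependent influence in $[I_L,I_U]\subset(0,1)$, and let $\mu=\mu(G)$. Let each $u_r$ be a complete $(\mu,k_r)$ multi-window. If
\begin{equation}\label{eq:series}
\sum_r(1-I_U)^{\mu k_r}=\infty,
\end{equation}
then every run that follows $(u_r)$ converges to consensus.

Conversely, take the bidirectional path on $2\mu+1$ agents with all influences equal to $I_U$. For every sequence $k_r\ge|E|$ that violates \eqref{eq:series}, some plan of this form is followed by a run that does not converge to consensus.
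\end{corollary}

In particular, windows of length $c\ln r+O(1)$ are allowed for $c=1/(\mu\ln\frac1{1-I_U})$. On these paths, no larger constant works.

\section{Conclusions and Related Work}\label{sec:related}

We determined, for every graph with regular influence, the values of $m$ for which $m$-bounded fairness guarantees consensus. For static influence, we also characterized the graphs with puppets on which some $m$ works, and the plans that force consensus. We have not determined the least $m$ for each graph with puppets. The sharpness statement in Cor.~\ref{cor:growth} concerns paths only.

The closest work is \cite{aranda}. It introduced the model, the fairness notion, and the idea of repeating an action to restore an opinion, on which Cons.~\ref{cons:counter} builds. Paz et al.\ \cite{paz} study general time-varying averaging. Their broadcast condition is equivalent to weak ergodicity of a given sequence of matrices, and they derive from it consensus for $m\ge n-1$ on strongly-connected, puppet-free graphs \cite[Cor.~4.9]{paz}. Their generating-set theorem reduces consensus in a given run to consensus of a subset of agents, and our treatment of non-source components in the sufficiency part of Th.~\ref{th:plans} uses a similar contraction. Our characterizations instead concern all the runs that a fairness notion allows.

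Contraction by matrices whose rows overlap goes back to Hajnal \cite{hajnal}. It underlies the scrambling index \cite{akelbek} and the nonsplit graphs of Charron-Bost, F\"ugger and Nowak \cite{cfn}. For strongly-connected graphs with bounded influence, the sufficiency part of Th.~\ref{th:main} can also be obtained by that method. What Th.~\ref{th:main} adds is the matching counter-example on every graph and the exact threshold without strong connectivity. The compactness argument that handles regular influence is in the spirit of Moreau \cite{moreau}, and Def.~\ref{def:regular} is akin to the receptive-resistant biases of Alvim et al.\ \cite{alvim}.

Blondel and Olshevsky \cite{blondel} characterize consensus under arbitrary switching by the absence of two disjoint, periodically evolving sets of agents. Echo chambers are an explicit obstruction of this kind for fair runs of an OTS. Slowly growing communication intervals were studied by Lorenz \cite{lorenz} and by Olshevsky, Paschalidis and Spiridonoff \cite{ops}. The first half of Cor.~\ref{cor:growth} is a result of the same type.

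\appendix

\section{Proof of Consensus}\label{app:main}

We prove the sufficiency part of Th.~\ref{th:main} in three steps. We locate the extreme opinions in fixed components, pass to the limit along a recurring multi-window, and extract two internal balls.

Let the influence be regular, let $m\ge\mu(G)$, and let $B^0,B^1,\dots$ be an $(m,k)$-fair run. Put $U=\lim_t\max B^t$ and $L=\lim_t\min B^t$. We must show that $U=L$.

\paragraph{Step 1.} We find a component that retains the maximum without help from upstream.

\begin{lemma}\label{lem:component}
There are a component $C$ and a number $\theta<U$ such that $\max_{z\in C}B^t[z]\to U$ and, for all large $t$, every agent upstream of $C$ has opinion at most $\theta$.
\end{lemma}

\begin{proof}
There are finitely many components, so some component $C$ satisfies $\limsup_t\max_{z\in C}B^t[z]=U$. Choose one with no other such component upstream of it. Then there are $\theta<U$ and $t_0$ such that all upstream opinions are at most $\theta$ from time $t_0$ on.

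Agents of $C$ listen only to $C$ and to upstream agents. Hence $f(t)=\max\{\theta,\max_{z\in C}B^t[z]\}$ is non-increasing for $t\ge t_0$. Its upper limit is $U$, so it converges to $U$. Since $\theta<U$, the claim follows.
\end{proof}

\paragraph{Step 2.} There are finitely many complete $(m,k)$ multi-windows. One of them, say $e_0\cdots e_{\ell-1}$ with $\ell=mk$, therefore starts at infinitely many times $t_1<t_2<\cdots$. Passing to a subsequence, we may assume that $B^{t_r+s}\to X^s$ as $r\to\infty$, for each $0\le s\le\ell$. All coordinates of $X^s$ lie in $[L,U]$. Let $H_s=\{z:X^s[z]=U\}$.

\begin{lemma}\label{lem:backward}
Let $e_s=(i,j)$. Then $H_{s+1}\subseteq H_s$, and if $j\in H_{s+1}$ then $i\in H_s$.
\end{lemma}

\begin{proof}
The vectors $X^s$ and $X^{s+1}$ agree outside $j$, so we only need to consider the case $j\in H_{s+1}$.

Suppose that $X^s[i]\neq X^s[j]$. By regularity, there is $\delta>0$ such that the influence used at time $t_r+s$ lies in $[\delta,1-\delta]$ for all large $r$. Then $X^{s+1}[j]$ lies strictly between $X^s[i]$ and $X^s[j]$. It is thus smaller than $U$, a contradiction.

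So $X^s[i]=X^s[j]$. As $X^{s+1}[j]$ lies between these two values, both equal $U$.
\end{proof}

\paragraph{Step 3.} By Lem.~\ref{lem:component}, there is $p\in C\cap H_\ell$. Each window contains every edge. So, by Lem.~\ref{lem:backward}, the set $H_s$ at the start of a window contains the set at its end, together with the tails of all edges into that set. Going back through the $m$ windows gives $N_m(p)\subseteq H_0$.

Every agent $z$ upstream of $C$ has $X^0[z]\le\theta<U$. Hence $N_m(p)\subseteq C$. We have found an internal ball of radius $m$ on which $X^0$ equals $U$.

The symmetric argument for the minimum, with the same subsequence, gives an internal ball of radius $m$ on which $X^0$ equals $L$. Since $m\ge\mu(G)$, the two balls intersect. Therefore $U=L$. \qed

\section{Proofs}\label{app:proofs}

We use the following standard inequality \cite{hajnal}. If rows $p$ and $q$ of a row-stochastic matrix $M$ are supported in $C$, then
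\begin{equation}\label{eq:hajnal}
\bigl|(MB)[p]-(MB)[q]\bigr|\le\Bigl(1-\sum_z\min\{M[p,z],M[q,z]\}\Bigr)\spr_C(B).
\end{equation}
It follows by subtracting from both rows their common part.

Under static influence, $M_{e_1\cdots e_\ell}=M_{e_\ell}\cdots M_{e_1}$. For $e=(i,j)$, multiplying a row vector $x$ on the right by $M_e$ changes only two entries:
\begin{equation}\label{eq:row}
(xM_e)[j]=(1-I_{ij})\,x[j],\qquad (xM_e)[i]=x[i]+I_{ij}\,x[j].
\end{equation}

\subsection*{Balls and copies}

\begin{proof}[Proof of Prop.~\ref{prop:values}]
(1) A ball around an agent of a source stays in that source, so two sources give $\mu(G)=\infty$. If there is only one source, every ball of radius $n-1$ contains it, and $\mu(G)\le n-1$.

For $n=2$ the bound is trivially attained. For $n\ge3$, take a directed cycle $p_1,\dots,p_{n-1}$ and one more agent $z$ whose only edge is $(z,p_1)$. Then $N_{n-2}(p_{n-1})$ is the cycle and $N_{n-2}(z)=\{z\}$. These balls are internal and disjoint.

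(2) All balls are internal, which gives the formula. A ball of radius $m$ has at least $\min\{m+1,n\}$ agents. So two balls of radius $\lfloor n/2\rfloor$ cannot be disjoint. On the directed cycle, a ball of radius $m<\lfloor n/2\rfloor$ consists of $m+1\le n/2$ consecutive agents, and two such balls fit disjointly. If all edges are bidirectional, then $N_m(p)$ meets $N_m(q)$ iff $d(p,q)\le2m$.

(3) Components are single agents, so the only internal ball of radius $1$ is the source.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:reverse}]
If $(i,j)\in E$, there is nothing to prove. Otherwise $(j,i)\in E$, and a g-path $i=z_0,z_1,\dots,z_r=j$ closes a cycle with this edge. Read indices modulo $r+1$. Let $c_0,\dots,c_{r-1}$ be the opinions of $z_0,\dots,z_{r-1}$.

For $s=0,1,\dots,r$, perform \emph{shift $s$}, which copies along
\[
(z_{s+r-1},z_{s+r}),\ (z_{s+r-2},z_{s+r-1}),\ \dots,\ (z_s,z_{s+1}),
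\]
in this order. By induction, after shift $s$ the agents $z_{s+1},\dots,z_{s+r}$ hold $c_0,\dots,c_{r-1}$, and $z_s$ holds $c_0$. After shift $r$, the agents $z_0,\dots,z_{r-1}$ have their original opinions and $j$ holds $c_0$. No agent outside the cycle has changed.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:move}]
The linked pairs form a connected undirected graph on the component. Take a shortest path in it from $\{p,q\}$ to $p'$. By symmetry it starts at $p$, and then it avoids $q$. Copy along this path. Now $p'\neq q$, and these two agents hold the two opinions.

Take a simple path from $q$ to $q'$. If it avoids $p'$, copy along it. Otherwise, copy first along its part from $p'$ to $q'$, and then along its part from $q$ to $p'$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:approx}]
By Lem.~\ref{lem:reverse}, we may assume that $Y$ is obtained by $N\ge1$ copies along edges. Repeating an action $(i,j)$ changes only the opinion of $j$. While $|B[i]-B[j]|\ge\epsilon/N$, each repetition multiplies this distance by at most $1-\delta$, for a fixed $\delta>0$. So finitely many repetitions perform the copy with error at most $\epsilon/N$, from any state. Copies do not increase distances in the maximum norm, so the total error is at most $\epsilon$.
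\end{proof}

\subsection*{Puppets}

\begin{proof}[Proof of Th.~\ref{th:puppets}]
Every bounded-fair word is $m$-bounded fair, so (b) implies (c).

\medskip\noindent\textbf{(c) implies (a).} Suppose that $G$ is not cohesive. We build a run that goes through the edges in a fixed order, over and over. It handles each edge $e$ by a word of bounded length containing $e$, so it is bounded fair. We keep both $0$ and $1$ among the opinions.

Let $Q$ be an echo chamber. If the head of $e$ is not in $Q$, let $g_Q(e)=e$. Otherwise, let $g_Q(e)$ be a g-path of puppet edges from $Q$ to the tail of $e$, followed by $e$. If all agents of $Q$ hold the same opinion, they still hold it after $g_Q(e)$. Indeed, the puppet edges update no free agent, and they carry that opinion to the tail of $e$. Since $|Z|\neq1$, one of three cases applies.

\emph{There are disjoint echo chambers $Q_0$ and $Q_1$.} Give opinion $0$ to $Q_0$ and opinion $1$ to $Q_1$. Handle $e$ by $g_{Q_0}(e)$ if its head is in $Q_0$, and by $g_{Q_1}(e)$ otherwise. Both chambers keep their opinions.

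\emph{$|Z|\ge3$.} The graph of puppet edges has a component with at least three agents, or two components with two agents each. Store $0$ and $1$ at two agents of the large component, or one in each small component. Before performing $e$, use puppet edges to move both opinions to agents other than the head of $e$. In a small component this takes at most one action. In a large one, apply Lems.~\ref{lem:reverse} and~\ref{lem:move} to the graph of puppet edges, whose actions are exact copies. Only finitely many different moves are needed, so their lengths are bounded.

\emph{$|Z|=2$ and $Q$ is a direct echo chamber.} Give opinion $0$ to $Q$ and opinion $1$ to both agents of $Z$. Choose the g-paths in $g_Q(e)$ without cyclic edges. Such a g-path cannot visit both agents of $Z$, since its part between them would lie on a cycle of puppet edges. So $g_Q(e)$ updates at most one agent of $Z$. If it updates one, follow it by the cyclic edge into that agent, which restores the opinion $1$.

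\medskip\noindent\textbf{(a) implies (b).} We show that, for every complete $(m,k)$ multi-window $u$, the supports of any two rows of $M_u$ intersect. This suffices. Some such $u$ occurs infinitely often in an $(m,k)$-fair run, and by \eqref{eq:hajnal} each occurrence multiplies the spread by at most a fixed factor smaller than $1$.

By \eqref{eq:row}, the support of row $p$ is computed as follows. Start with $S=\{p\}$ and read $u$ from right to left. On reading $(i,j)$ with $j\in S$, add $i$ to $S$, and remove $j$ if $(i,j)$ is a puppet edge. We number the windows in reading order. The set $S$ is never empty, and a free agent never leaves it.

Let $T$ be the corresponding set for a row $q$, and suppose that $S$ and $T$ end up disjoint. If they meet at some moment, they meet at all later moments. So they are always disjoint. We show that the final $S$ contains an echo chamber. By symmetry so does the final $T$, contradicting (i).

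Let $W_s$ be the set of agents that belong to $S$ at some moment up to the end of window $s$, with $W_0=\{p\}$. Call a set \emph{closed} if it contains
\begin{itemize}
\item the tails of all edges into each of its free agents, and
\item the tail of at least one puppet edge into each of its other agents.
\end{itemize}
The set $A$ is closed. Moreover, if $W_s=W_{s+1}$, then $W_s$ is closed. Indeed, a free $j\in W_s$ stays in $S$ while window $s+1$ presents all edges into $j$. A non-free $j\in W_s$ must leave $S$ by the end of that window, and it leaves through a puppet edge whose tail enters $S$.

Suppose that $W$ is closed, non-empty and disjoint from $Z$. Following puppet edges backwards inside $W$ never repeats an agent, so it ends at a free agent. Hence the free agents of $W$ form an echo chamber. If $W=W_s$, this chamber is contained in the final $S$.

\emph{Case $Z=\emptyset$.} Either $W_s=W_{s+1}$ for some $s\le n-2$, or $W_{n-1}=A$. Either way we have a closed $W_s$, and we are done.

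\emph{Case $|Z|=2$.} Here $m\ge3n$. We first claim that $S$ cannot meet $Z$ at every moment of $n$ consecutive windows.

Suppose it does. During these windows, no cyclic edge $(i,j)$ is read while $j\in T$. Otherwise $S$ would contain $i$, and afterwards both sets would contain $i$. Define $W'_0\subseteq\dots\subseteq W'_n$ for $T$ as we defined $W_s$ for $S$, but starting at the beginning of these windows. Some $s<n$ has $W'_s=W'_{s+1}$. Agents leave $T$ only through non-cyclic puppet edges during this period, so $W'_s$ is closed using only such edges. Following them backwards never repeats an agent. The free agents of $W'_s$ therefore form a direct echo chamber, contradicting (ii). This proves the claim.

If $W_n\cap Z=\emptyset$, choose $s<n$ with $W_s=W_{s+1}$ and conclude as before. Otherwise $S$ meets $Z$ during the first $n$ windows, and by the claim it misses $Z$ at some moment of the next $n$. When $S\cap Z$ becomes empty, a puppet edge from some $z\notin Z$ into $Z$ is read. Thus $z\in W_{2n}$.

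Choose $s$ with $2n\le s<3n$ and $W_s=W_{s+1}$. Following puppet edges backwards from $z$ inside $W_s$ never meets $Z$, since otherwise $z$ would lie on a cycle of puppet edges. So it ends at a free agent of $W_s$, from which both agents of $Z$ can be reached by puppet edges. From any other agent of $W_s$, following puppet edges backwards inside $W_s$ leads to a free agent or to $Z$. Hence all of $W_s$ can be reached from its free agents by puppet edges. These free agents form an echo chamber contained in the final $S$.
\end{proof}

\subsection*{Plans}

\begin{lemma}[Preparing a worst state]\label{lem:worst}
Let the influence be static, let $C$ be a source, and let $u$ be a finite word. From any state $B$, finitely many copies between linked agents lead to a state $Y$ with
\[
\spr_C(M_uY)\ge(1-\gamma_C(u))\,\spr_C(B).
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_C(u)$. Let $a$ and $b$ be the largest and smallest opinions of $B$ on $C$. We may assume that $\gamma<1$ and $a>b$. Let $p,q\in C$ attain the minimum defining $\gamma$; then $p\neq q$. By Lem.~\ref{lem:move}, after exchanging $p$ and $q$ if necessary, copies lead to a state $Y$ with $Y[p]=a$ and $Y[q]=b$.

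Let $x$ be the row vector with $x[p]=1$, $x[q]=-1$ and zeros elsewhere. Read $u$ from right to left, replacing $x$ by $xM_e$ at each letter $e$. As $C$ is a source, $x$ remains supported in $C$. We modify $Y$ by copies so as to maintain the invariant
\[
x[z]>0\ \Rightarrow\ Y[z]=a,\qquad x[z]<0\ \Rightarrow\ Y[z]=b .
\]

Consider a letter $e=(i,j)$. If $x[j]=0$, nothing changes. Otherwise $i$ and $j$ lie in $C$ and are linked. By \eqref{eq:row}, the entry at $j$ keeps its sign or vanishes. The new entry at $i$ vanishes, or has the sign of the old $x[i]$, or has the sign of the old $x[j]$. In the last case, copy from $j$ to $i$. This preserves the invariant.

At the end, $x$ is row $p$ minus row $q$ of $M_u$. Its positive entries sum to $1-\gamma$ and its negative entries sum to $-(1-\gamma)$. Therefore $(M_uY)[p]-(M_uY)[q]=xY=(1-\gamma)(a-b)$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:plans}]
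\textbf{Sufficiency.} Let $R$ be the source. The maximum over $R$ never increases and the minimum never decreases. By \eqref{eq:hajnal}, the word $u_r$ multiplies $\spr_R$ by at most $1-\gamma_R(u_r)$. Since the series diverges, the opinions in $R$ converge to a common value $c$.

We treat the other components in topological order. Suppose that all agents upstream of $C$ converge to $c$. Fix $\epsilon>0$ and a time after which they all stay within $\epsilon$ of $c$. From that time on,
\[
f(t)=\max\Bigl\{0,\ \max_{p\in C}|B^t[p]-c|-\epsilon\Bigr\}
\]
is non-increasing. In $M_{u_r}$, each agent of $C$ puts weight at least $\gamma_C(u_r)$ on upstream agents and the rest on $C$. So $u_r$ multiplies $f$ by at most $1-\gamma_C(u_r)$, and $f(t)\to0$. As $\epsilon$ is arbitrary, all agents of $C$ converge to $c$.

\medskip\noindent\textbf{Necessity.} If there are two sources, give them the opinions $0$ and $1$, which they keep forever. Assume now that $G$ is rooted and that $\sum_r\gamma_r<\infty$, where $\gamma_r=\gamma_C(u_r)$ for some component $C$. Choose $r_0$ with $\gamma_r<1$ for all $r\ge r_0$.

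If $C$ is the source, put $g(B)=\spr_C(B)$. Here $|C|\ge2$, because $\gamma_{r_0}<1$, so we can start with $g(B^0)=1$. If $C$ is not the source, put $g(B)=\max_{z\in C}B[z]$, and start with opinion $1$ on $C$ and $0$ elsewhere. The source then holds $0$ forever. In both cases, convergence to consensus would force $g(B^t)\to0$.

From any state $B$, copies between linked agents lead to a state $Y$ with $g(M_{u_r}Y)\ge(1-\gamma_r)g(B)$. If $C$ is the source, this is Lem.~\ref{lem:worst}. Otherwise, copy the largest opinion of $C$ to all of $C$, and consider the agent attaining the minimum that defines $\gamma_r$.

The map $Y\mapsto g(M_{u_r}Y)$ is continuous. So, by Lem.~\ref{lem:approx}, if $g(B)>0$ and $r\ge r_0$, there is a word $v_r$ such that $v_ru_r$ leads from $B$ to a state $B'$ with
\[
g(B')\ge(1-2^{-r})(1-\gamma_r)\,g(B).
\]
Do this for $r=r_0,r_0+1,\dots$. The run follows the plan. At the end of every $u_r$, the value of $g$ is at least $\prod_{s\ge r_0}(1-2^{-s})(1-\gamma_s)>0$. So the run does not converge to consensus.
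\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:growth}]
Put $\lambda=1-I_U$. The sufficiency proof above applies unchanged to state-dependent influence, if $M_{u_r}$ is formed from the influence values actually used in the run.

Let $z\in N_\mu(p)$, and take a g-path from $z$ to $p$ of length at most $\mu$. Choose an occurrence of its $s$-th edge in the $s$-th window of $u_r$. The expansion of $M_{u_r}[p,z]$ contains a term that uses an off-diagonal entry at each chosen step and a diagonal entry at every other step. These entries are at least $I_L$ and $\lambda$, respectively. Hence
\[
M_{u_r}[p,z]\ge I_L^{\mu}\lambda^{\mu k_r}\qquad\text{for all }z\in N_\mu(p).
\]
Balls of radius $\mu$ around two agents of the source are internal, so they intersect. A ball of radius $\mu$ around any other agent is not internal, since it would then be disjoint from those balls. Thus $\gamma_C(u_r)\ge I_L^\mu\lambda^{\mu k_r}$ for every component $C$, and \eqref{eq:series} gives consensus.

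For the converse, number the agents of the path $0,\dots,2\mu$. Its threshold is $\mu$ by Prop.~\ref{prop:values}. Given $k\ge|E|$, put $N=k-|E|$. For $1\le s\le\mu$, let $h_s$ be the complete word of length $k$ consisting of, in order:
\begin{enumerate}
\item all edges with head greater than $2\mu-s$;
\item $N$ repetitions of $(s-1,s)$;
\item all edges with head smaller than $s$, ending with $(s,s-1)$;
\item all edges with head in $\{s,\dots,2\mu-s\}$.
\end{enumerate}
Perform $u=h_\mu\cdots h_1$ from the state that is $1$ on $\{0,\dots,\mu-1\}$ and $0$ elsewhere. We claim that, when $s$ windows remain,
\[
B[z]=1\ \text{ for }z<s,\qquad 1-B[s]\le\lambda^{(\mu-s)N},\qquad B[z]=0\ \text{ for }z\ge2\mu-s .
\]
This holds for $s=\mu$. Suppose it holds before $h_s$. Part 1 changes nothing. Part 2 multiplies $1-B[s]$ by $\lambda^N$. In part 3 only the last edge can change an opinion, and it gives $1-B[s-1]\le1-B[s]$. Part 4 updates no agent below $s$ or above $2\mu-s$. So the claim holds for $s-1$.

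At the end, $B[0]-B[2\mu]\ge1-\lambda^{\mu N}$. By \eqref{eq:hajnal}, $\gamma_A(u)\le\lambda^{\mu(k-|E|)}$. Let $u_r$ be this word for $k=k_r$. If \eqref{eq:series} fails, then $\sum_r\gamma_A(u_r)<\infty$, and Th.~\ref{th:plans} provides the required run.
\end{proof}

\end{document}
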